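# Overparameterized Score Matching: Efficiency Past the Isoperimetric Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koehler, Heckett and Risteski showed that when the data distribution has a sparse cut, one extra sufficient statistic can make score matching exponentially less efficient than maximum likelihood. We ask what happens if one keeps adding statistics, and show that efficiency returns. Under a discrete spectrum assumption, every exponential family has finite enlargements on which unmodified score matching approaches the Cramér–Rao bound in all directions at once. For analytic multi-well potentials on the torus, trigonometric polynomials of degree logarithmic in the Poincaré constant $C_P$ suffice. For bimodal data we bound the inefficiency above and below in terms of $C_V(1-C_V/C_P)$, where $C_V$ is the restricted Poincaré constant. On growing trigonometric families, score matching is first-order equivalent to maximum likelihood and attains the minimax rate in KL divergence. Finally, we solve the quartic double well with barrier height $B$. The inefficiency of polynomial score matching peaks at $e^{B+o(B)}$ near degree $B$, and tends to $9/8$ as the degree grows, whatever the barrier.

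## 1 Introduction

Score matching [Hyv05] fits an unnormalized density $q$ by minimizing the sample average of $\Delta\log q+\frac12|\nabla\log q|^2$. It needs no partition function, and in an exponential family it amounts to solving a linear system.

Koehler, Heckett and Risteski [KHR22] identified its statistical cost. Take an exponential family and add a smoothed indicator of a sparse cut to its sufficient statistics. The asymptotic variance of score matching then exceeds that of the maximum likelihood estimator (MLE) by a factor at least proportional to the isoperimetric ratio of the cut. Their positive result needs a small restricted Poincaré constant, which means that the model cannot represent such a cut. Together these results suggest that expressive models are the problem, and later remedies change the estimator (see Section 6).

We ask the opposite question. *If adding a statistic can destroy the efficiency of score matching, can adding more restore it?* It can, with the same loss, the same data distribution, and the offending statistic still in the model. Our results are as follows.

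1. **Enlargement restores efficiency.** Every family has enlargements whose worst-case inefficiency tends to 1 (Theorem 1). On the torus, degree $N$ gives inefficiency $1+O(\beta^2/N^2)$ once $N\gtrsim\beta$, where $\beta$ plays the role of inverse temperature. The Poincaré constant can meanwhile be exponential in $\beta$ (Theorem 2).
2. **A two-sided bound.** For bimodal data the inefficiency is $1+C_V(1-C_V/C_P)$, up to factors measuring smoothness and mixing within a mode. The bad models are those that represent the slowest eigenfunction of the Langevin dynamics roughly but not accurately (Theorem 3).
3. **Growing families.** Score matching has the same KL error as the MLE, including the leading constant. For smooth densities it also recovers mode weights efficiently. Isoperimetry affects only how many samples are needed before this behavior begins (Theorem 4).
4. **An exact curve.** For the double well of [KHR22], we compute the exponential rate of the inefficiency as a function of the polynomial degree (Theorem 5).

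## 2 Preliminaries

**The generator.** We work on $\mathbb R^d$, or on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure. Let $p=e^u$ be a positive $C^1$ density. Unless marked otherwise, expectations, inner products, norms and distances refer to $L^2(p)$. The average over $n$ independent samples from $p$ is $\hat{\mathbb E}$. The negative Langevin generator
$$Hf=-\Delta f-\nabla u\cdot\nabla f$$
is self-adjoint, with $\langle g,Hf\rangle=\mathbb E[\nabla g\cdot\nabla f]$.

We assume throughout that $H$ has discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\dots\to\infty$. This always holds on the torus. On $\mathbb R^d$ it holds when $|\nabla u|^2/4+\Delta u/2\to\infty$, as for the quartic double well and for finite Gaussian location mixtures. The Poincaré constant is $C_P=1/\lambda_1$.

**Exponential families.** A *space of statistics* is a finite-dimensional space $V$ of smooth functions in the domain of $H$ that contains the constants. It defines the exponential family $\{q\propto pe^f:f\in V\}$ through $p$. Let $V^\circ$ be its mean-zero part, let $m=\dim V^\circ$, and let $F$ be a basis of $V^\circ$ with Jacobian $JF$. The asymptotic covariances of the two estimators are
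$$\Gamma_{MLE}=\operatorname{Cov}(F)^{-1},\qquad \Gamma_{SM}=A^{-1}\operatorname{Cov}(HF)A^{-1},\qquad A=\mathbb E[(JF)(JF)^T].\tag{1}$$
See [FL15] and [KHR22, Proposition 3], where the vector $(JF)(JF)^T\theta+\Delta F$ is $-HF$.

**Definition 1.** The *inefficiency* of score matching is
$$\rho(p,V)=\sup_{w\ne0}\frac{\langle w,\Gamma_{SM}w\rangle}{\langle w,\Gamma_{MLE}w\rangle}.$$

It does not depend on the basis $F$. On $\mathbb R^d$, unbounded statistics can put $p$ on the boundary of the parameter space, and we then take (1) as the definition. For smooth $p$ this is harmless. Since $C_c^\infty$ is a core for $H$, such statistics can be replaced by compactly supported ones with an arbitrarily small change in $\rho$.

**Ritz values.** Choose an orthonormal basis $f_1,\dots,f_m$ of $V^\circ$ with $\mathbb E[\nabla f_i\cdot\nabla f_j]=\mu_j\delta_{ij}$ and $\mu_1\le\dots\le\mu_m$. The min–max principle gives $\mu_j\ge\lambda_j$. The *restricted Poincaré constant* is $C_V=1/\mu_1\le C_P$.

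Let $\Pi$ be the orthogonal projection onto $V$. Since $\Pi Hf_j=\mu_jf_j$, the map $\Pi H$ is invertible on $V^\circ$. We can therefore define $\Theta:V^\circ\to V^\perp$ by
$$Hf=g+\Theta g,\qquad\text{where } f\in V^\circ,\ g=\Pi Hf .$$

**Lemma 1.** *In the basis $(f_j)$, we have $\Gamma_{MLE}=I$ and $\Gamma_{SM}=I+\Theta^*\Theta$. Hence*
$$\rho=1+\|\Theta\|_{OP}^2=\sup_{f}\frac{\|Hf\|^2}{\|\Pi Hf\|^2},\qquad 1-\frac1\rho=\sup_{f}\frac{\operatorname{dist}(Hf,V)^2}{\|Hf\|^2},$$
*where $f$ ranges over the nonconstant elements of $V$.*

*Proof.* Here $A=\operatorname{diag}(\mu_j)$. So $\Gamma_{SM}$ is the Gram matrix of the mean-zero functions $Hf_j/\mu_j=f_j+\Theta f_j$. The rest is Pythagoras' theorem. ∎

Thus $\rho$ measures how far $V$ is from being invariant under $H$. A small eigenvalue of $H$ need not make it large.

**Notation on the torus.** We write $g[k]$ for Fourier coefficients and $\|g\|_2$ for the Lebesgue $L^2$ norm. The operator $S_N$ truncates to frequencies of Euclidean length $|k|\le N$. The space of real trigonometric polynomials with these frequencies is $\mathcal T_N$.

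## 3 Recovering efficiency: asymptotic results

### 3.1 Every family has an efficient enlargement

**Theorem 1 (Efficiency by enlargement).** *Let $p_0$ be a smooth density whose generator has discrete spectrum, and let $V$ be a space of statistics for $p_0$. There are spaces of statistics $V\subseteq V_1\subseteq V_2\subseteq\cdots$, depending only on $p_0$ and $V$, such that*
$$\lim_{t\to\infty}\rho(p,V_t)=1$$
*for every density $p=e^vp_0$ with $v\in C^1$ and $\|v\|_\infty+\|\nabla v\|_\infty<\infty$. The convergence is uniform over sets of $v$ that are precompact in this norm.*

**Remark 1.** The enlargement does not require knowing $p$. On the torus, take $p_0$ uniform. One sequence then works for all positive $C^1$ densities. If $V$ consists of the constants, the construction gives $V_t=\mathcal T_{\sqrt t}$, so $\rho(p,\mathcal T_N)\to1$. On the line, $V$ may be the bad family of [KHR22, Corollary 1], cut statistic included.

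*Proof.* In this proof, unmarked norms and orthogonality refer to $L^2(p_0)$. This norm is equivalent to that of $L^2(p)$. Let $H_0$ be the operator for $p_0$. Let $E_t$ be the span of its eigenfunctions with eigenvalue at most $t$, and let $P_t$ be the projection onto $E_t$. Put
$$V_t=V\oplus(E_t\cap V^\perp),\qquad \varepsilon_t=\sup_{f\in V,\ \|f\|=1}\max\{\|(I-P_t)f\|,\ \|(I-P_t)H_0f\|\}.$$
Since $V$ is finite-dimensional, $\varepsilon_t\to0$. The sum defining $V_t$ is orthogonal and $E_t$ is $H_0$-invariant. Hence every $h\in V_t$ satisfies
$$\|(I-P_t)h\|\le\varepsilon_t\|h\|,\qquad\|(I-P_t)H_0h\|\le\varepsilon_t\|h\|.\tag{2}$$
Also $E_t\cap V^\perp=E_t\cap(P_tV)^\perp$, so $P_tV_t=E_t$.

Suppose $\varepsilon_t\le1/2$. Given $y\in L^2$, choose $h\in V_t$ with $P_th=P_ty$. By (2), $\|h\|\le2\|y\|$, and so
$$\operatorname{dist}(y,V_t)\le\|(I-P_t)y\|+2\varepsilon_t\|y\|.\tag{3}$$

Now take $h\in V_t$ with $p_0$-mean zero and $\|Hh\|=1$. The density $p$ is a bounded perturbation of $p_0$, so it satisfies a Poincaré inequality. This bounds $\|\nabla h\|$. Since $H=H_0-\nabla v\cdot\nabla$, we get $\|h\|,\|H_0h\|\le C$ with $C$ independent of $h$ and $t$.

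Write $Hh=H_0h-\mathcal KH_0h$, where
$$\mathcal K=(\nabla v\cdot\nabla H_0^{-1/2})\,H_0^{-1/2}$$
acts on mean-zero functions. The first factor has norm at most $\|\nabla v\|_\infty$ and the second is compact. Therefore $\|(I-P_t)\mathcal K\|_{OP}\to0$. By (2) and (3),
$$\operatorname{dist}(Hh,V_t)\le C\varepsilon_t+C\|(I-P_t)\mathcal K\|_{OP}+2\varepsilon_t\to0,$$
uniformly in $h$. Lemma 1 and the equivalence of norms give $\rho\to1$.

A precompact set of $v$ gives uniform constants and a norm-precompact set of operators $\mathcal K$. This proves the uniformity. ∎

### 3.2 Logarithmic degree is enough

The last proof passes between $L^2(p)$ and $L^2(p_0)$, which costs a factor exponential in the barrier height. For analytic potentials this loss can be avoided.

**Theorem 2 (Efficiency at low temperature).** *For each $\sigma>0$ there is a constant $C_\sigma$ with the following property, in every dimension. Suppose that $p=e^u$ on $\mathbb T^d$ and $\beta\ge1$ satisfy*
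$$\sum_k|k|^2e^{\sigma|k|}\,|u[k]|\le\beta .$$
*Then for all $N\ge C_\sigma\beta$,*
$$\rho(p,\mathcal T_N)\le1+250\,\beta^2/N^2 .$$

**Remark 2.** Let $p\propto e^{-BU}$ for a fixed real-analytic $U$ with several separated wells. Then $C_P=e^{\Theta(B)}$, while the hypothesis holds with $\beta=O(B)$. So degree $O(\varepsilon^{-1/2}\log C_P)$ gives inefficiency at most $1+\varepsilon$. The model has to be richer than the truth: the theorem does not cover members of the family with $\beta\gg N$.

*Proof.* Let $\|a\|_{\mathcal A}=\sum_ke^{\sigma|k|}|a[k]|$. This norm is submultiplicative and dominates the supremum norm. With $u_0=u-u[0]$, each of $u_0$, $\nabla u$ and $\Delta u$ has $\mathcal A$-norm at most $\beta$. Comparison with the uniform measure gives $C_P\le\max p/\min p\le e^{2\beta}$.

Choose $C_\sigma$ so that $N\ge C_\sigma\beta$ implies
$$N\ge17\beta,\qquad \varepsilon:=e^{2\beta-\sigma N/4}\le N^{-2}.$$

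*Step 1: approximation in $L^2(p)$.* Let $a=S_{N/2}(p^{-1/2})$. Then
$$\|1-a\sqrt p\|_\infty\le\|e^{u_0/2}\|_\infty\,\|(I-S_{N/2})e^{-u_0/2}\|_\infty\le e^{\beta-\sigma N/2}.$$
For any $g\in L^2$, the product $a\,S_{N/2}(g\sqrt p)$ lies in $\mathcal T_N$. Using it to approximate $g$ gives
$$\operatorname{dist}(g,\mathcal T_N)\le\|(I-S_{N/2})(g\sqrt p)\|_2+e^{\beta-\sigma N/2}\|g\|.\tag{4}$$

*Step 2: high frequencies.* Let $f\in\mathcal T_N$ have mean zero and $\|Hf\|=1$. Then $\|f\|\le e^{2\beta}$ and $\|\nabla f\|\le e^\beta$. The function $G=f\sqrt p$ satisfies
$$\Delta G=WG-\sqrt p\,Hf,\qquad W=\tfrac12\Delta u+\tfrac14|\nabla u|^2,\qquad\|W\|_{\mathcal A}\le\beta^2.\tag{5}$$
Define
$$\omega(k)=\min\{1,e^{\sigma(|k|-N/2)}\},\qquad \|h\|_\omega^2=\sum_k\omega(k)^2|h[k]|^2 .$$
Then $\|(I-S_{N/2})h\|_2\le\|h\|_\omega\le\|h\|_2$. Since $\omega(k)\le e^{\sigma|k-l|}\omega(l)$, Young's inequality gives $\|h_1h_2\|_\omega\le\|h_1\|_{\mathcal A}\|h_2\|_\omega$.

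Splitting the frequencies at $|k|=N/4$ gives
$$\|G\|_\omega\le\frac{16}{N^2}\|\Delta G\|_\omega+\varepsilon,\qquad\|\nabla G\|_\omega\le\frac4N\|\Delta G\|_\omega+\frac{N\varepsilon}4.$$
By (5), $\|\Delta G\|_\omega\le1+\beta^2\|G\|_\omega$. Since $N\ge17\beta$, these inequalities imply
$$\|\Delta G\|_\omega\le2,\qquad\|G\|_\omega\le33/N^2,\qquad\|\nabla G\|_\omega\le9/N.$$

*Step 3: conclusion.* Put $g=\nabla u\cdot\nabla f$. Since $\Delta f\in\mathcal T_N$, we have $\operatorname{dist}(Hf,\mathcal T_N)=\operatorname{dist}(g,\mathcal T_N)$. Moreover $\|g\|\le\beta e^\beta$ and
$$g\sqrt p=\nabla u\cdot\nabla G-\tfrac12|\nabla u|^2G .$$
So (4) gives
$$\operatorname{dist}(Hf,\mathcal T_N)\le\frac{9\beta}N+\frac{33\beta^2}{2N^2}+\beta\varepsilon\le\frac{11\beta}N.$$
By Lemma 1, $1-1/\rho\le121\beta^2/N^2<1/2$, which implies the claim. ∎

### 3.3 Which families are inefficient

The next result reconciles these theorems with the lower bound of [KHR22]. We measure the roughness of the statistics by
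$$\Lambda=\sup\Big\{\frac{\mathbb E|\nabla g|^2}{\operatorname{Var}g}:\ g\in V+HV\text{ nonconstant}\Big\}.$$
The upper bounds below assume $\Lambda<\infty$.

**Theorem 3 (Two-sided bound).** *For every space of statistics $V$,*
$$\lambda_2\,C_V\Big(1-\frac{C_V}{C_P}\Big)\ \le\ \rho(p,V)\ \le\ 1+\frac\Lambda{\lambda_2}+\Lambda\,C_V\Big(1-\frac{C_V}{C_P}\Big).$$
*More generally, for $1\le k\le m$,*
$$\lambda_{k+1}\frac{\sum_{j\le k}(\mu_j-\lambda_j)}{\sum_{j\le k}\mu_j^2}\ \le\ \rho(p,V)\ \le\ 1+\frac\Lambda{\lambda_{k+1}}+\Lambda\sum_{j\le k}\frac{\mu_j-\lambda_j}{\mu_j^2}.$$

**Remark 3.** For a bimodal density, $\lambda_2$ describes mixing within a mode. As the model grows, $C_V$ increases towards $C_P$. The quantity $C_V(1-C_V/C_P)$ first rises, has its maximum $C_P/4$ at $C_V=C_P/2$, and then falls to zero. An upper bound that increases with $C_V$ can capture only the rise.

The upper bound rests on an estimate for Ritz residuals.

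**Lemma 2.** *For $l\le m$, we have $\sum_{j\le l}\mu_j^2\|\Theta f_j\|^2\le\Lambda\sum_{j\le l}(\mu_j-\lambda_j)$.*

*Proof.* Let $M$ be the symmetric operator representing the form $\mathbb E[\nabla f\cdot\nabla g]$ on the mean-zero part of $V+HV$. Its ordered eigenvalues satisfy $\lambda_a\le\nu_a\le\Lambda$, and $Mf=Hf$ for $f\in V^\circ$.

Let $P$ project onto $\operatorname{span}(f_1,\dots,f_l)$, let $Q$ project onto the first $l$ eigenvectors of $M$, and put $X=P-Q$. Then $\operatorname{Tr}X=0$, and expanding both sides shows that
$$X^2=(I-Q)X(I-Q)-QXQ.$$
Working in the eigenbasis of $M$, we obtain
$$\begin{aligned}\sum_{j\le l}(\mu_j-\nu_j)&=\operatorname{Tr}\big((M-\nu_l)X\big)=\operatorname{Tr}\big(|M-\nu_l|X^2\big)\\&=\frac12\sum_{a,b}\big(|\nu_a-\nu_l|+|\nu_b-\nu_l|\big)X_{ab}^2\ \ge\ \frac1{2\Lambda}\sum_{a,b}(\nu_a-\nu_b)^2X_{ab}^2.\end{aligned}$$
Since $Q$ commutes with $M$, the last sum equals
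$$\|MP-PM\|_F^2=2\|(I-P)MP\|_F^2=2\sum_{j\le l}\mu_j^2\|\Theta f_j\|^2.\qquad∎$$

*Proof of Theorem 3.* The first claim is the case $k=1$ of the second.

For the lower bound, let $\phi_i$ be the orthonormal eigenfunctions of $H$, and put $w_i=\sum_{j\le k}\langle f_j,\phi_i\rangle^2\in[0,1]$. Then
$$\sum_{j\le k}\big(\|Hf_j\|^2-\lambda_{k+1}\mu_j\big)=\sum_{i\ge1}w_i\lambda_i(\lambda_i-\lambda_{k+1})\ge-\lambda_{k+1}\sum_{i\le k}\lambda_i.$$
Lemma 1 gives $\|Hf_j\|^2\le\rho\mu_j^2$, and the lower bound follows.

For the upper bound, sum Lemma 2 by parts against the nonincreasing weights $\mu_j^{-2}$. This gives
$$\sum_{j\le k}\|\Theta f_j\|^2\le\Lambda\sum_{j\le k}\frac{\mu_j-\lambda_j}{\mu_j^2},$$
which bounds the squared norm of $\Theta$ on $\operatorname{span}(f_1,\dots,f_k)$. On the complement, take $g=\sum_{j>k}c_jf_j$ and $f=\sum_{j>k}c_jf_j/\mu_j$. Then
$$\|\Theta g\|^2\le\|Mf\|^2\le\Lambda\langle f,Mf\rangle\le\Lambda\|g\|^2/\lambda_{k+1}.$$
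Finally, $\|\Theta\|_{OP}^2$ is at most the sum of the squared norms of these two restrictions. ∎

## 4 Learning in KL divergence: finite samples and growing families

We now fit the model $\mathcal P_N=\{p_v\propto e^v:v\in\mathcal T_N\}$ on $\mathbb T^d$, with $N\ge1$. It has dimension $m\asymp N^d$ and need not contain $p$. Let $\hat p_{SM}$ and $\hat p_{MLE}$ be the two unregularized estimators, and put $K=\max p/\min p$.

**Theorem 4 (Equivalence with maximum likelihood).**

*(a) Suppose $p\in\mathcal P_N$, and let $\rho=\rho(p,\mathcal T_N)$ and $\delta\in(0,1)$. If $n\ge16dK^3\rho m^2N^2/\delta$, then with probability at least $1-\delta$,*
$$\mathrm{KL}(p,\hat p_{SM})\le\frac{30\,\rho\,m}{\delta n}.$$

*(b) Suppose $\log p$ lies in the Sobolev space $W^{s,2}$ with $s>1+d/2$. Let $N\to\infty$ with $N^{2d+2}/n\to0$. Then, uniformly for $\log p$ in bounded subsets of $W^{s,2}$,*
$$\mathrm{KL}(p,\hat p_{SM})=(1+o_P(1))\Big(\inf_{q\in\mathcal P_N}\mathrm{KL}(p,q)+\frac m{2n}\Big).$$
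*The MLE satisfies the same expansion, and $\mathrm{KL}(\hat p_{MLE},\hat p_{SM})=o_P(\mathrm{KL}(p,\hat p_{MLE}))$.*

*(c) In the setting of (b), suppose also that $N^{3d+2}/n\to0$ and $nN^{-2s}\to0$. Then for each fixed $p$ and each measurable set $S$,*
$$\hat p_{SM}(S)=\hat{\mathbb E}1_S+o_P(n^{-1/2}).$$

**Remark 4.** The choice $N\asymp n^{1/(2s+d)}$ is allowed in (b). It gives the minimax rate $n^{-2s/(2s+d)}$ [YB99]. By comparison, the log-Sobolev inequality combined with the derivative-estimation rate for the score [BPT26] gives only $n^{-2(s-1)/(2s+d)}$. Part (c) says that the fitted weight of a mode is, to first order, the fraction of samples in it.

**Example 1.** Let $p\propto e^{-BU}$, where $U$ is a fixed trigonometric polynomial and $B\ge1$. Take $N=\lceil CB\rceil$ as in Theorem 2. Then with probability $0.99$,
$$\mathrm{KL}(p,\hat p_{SM})=O(B^d/n)\qquad\text{whenever } n\ge e^{C'B}.$$
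The exponential factor appears only in the threshold on $n$.

**Remark 5.** We do not claim that this threshold is optimal. Enlargement cannot remove such thresholds in general. In any family containing the cut statistic of [KHR22], the empirical loss is flat along that statistic until a sample lands near the cut.

**Proof sketch.** At the population level, score matching projects $\log p$ onto $\mathcal T_N$ in the Dirichlet form. To first order, maximum likelihood projects it in $L^2(p)$. The operator $\Theta$ controls both the gap between these projections and the gap between the two sampling errors, and $\|\Theta\|_{OP}\to0$ by Theorem 1. The full proof is in Appendix A.

## 5 The double well: an exact efficiency curve

After rescaling $x$, the bimodal density of [KHR22, Example 2] is
$$p_B(x)\propto\exp\big(-B(x^2-1)^2\big),\qquad B=a^2/8.$$
The cut $\{x>0\}$ has isoperimetric ratio $e^{B+o(B)}$. Let $\rho_{B,N}$ be the inefficiency at $p_B$ when $V$ is the space of polynomials of degree at most $N$. Define $\psi(0)=0$ and
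$$\psi(\tau)=\begin{cases}1-\sqrt{1-\tau}+\tau\operatorname{artanh}\sqrt{1-\tau},&0<\tau\le1,\\[4pt]\dfrac{2w-1}3-\tau\log\dfrac{3(w-1)}{w+1},\quad w=\sqrt{1+3\tau},&\tau\ge1.\end{cases}$$
This function increases to $\psi(1)=1$ and then decreases, crossing zero at $\tau\approx3.9$.

**Theorem 5 (Rise and fall of the inefficiency).**

*(a) For all $B>0$ and $N\ge2$, exactly $N-2$ eigenvalues of $\Gamma_{MLE}^{-1}\Gamma_{SM}$ equal 1.*

*(b) If $B\to\infty$ through the integers and $N/B\to\tau\in(0,\infty)$, then*
$$\frac1B\log\rho_{B,N}\to\max\{\psi(\tau),0\}.$$

*(c) For every fixed $B>0$, $\ \lim_{N\to\infty}\rho_{B,N}=9/8$.*

**Remark 6.** Ordinary polynomials of degree $B$ incur the whole isoperimetric penalty on the exponential scale, with no specially designed statistic. By degree $4B$ the exponential penalty is gone. The peak $\tau=1$ is exactly the point where the quartic random matrix model passes from its two-cut to its one-cut phase [BI99].

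**Proof sketch.** The operator $H$ raises degrees by two, so $\Theta$ has rank two. Its singular values obey a scalar recursion driven by the recurrence coefficients of the orthogonal polynomials of $p_B$. Below degree $B$ these coefficients alternate between two values, which makes the recursion expand in odd degrees. Above degree $B$ the two values merge and the recursion contracts. The full proof is in Appendix B.

## 6 Related work

**Efficiency of score matching.** Forbes and Lauritzen [FL15] proved asymptotic normality and found Gaussian models in which score matching equals the MLE. Pabbaraju et al. [PRS+23] bounded the restricted Poincaré constant of [KHR22] for polynomials of fixed degree. Poor estimation of mixture weights is studied in [WK20, LKL26]. Remedies include annealed and denoising losses [QR24, CKMM25] and density-ratio matching [UKTM20].

The closest earlier work is by Nagai and Yano [NY26]. They characterize exact efficiency, which is the case $\Theta=0$ of Lemma 1, and give a formula for $\Gamma_{SM}-\Gamma_{MLE}$ in terms of Wasserstein scores. They, and Kume and Walker [KW26], improve on score matching by adding optimally weighted Stein equations to a fixed model. Nagai and Yano note that this approaches the efficiency bound. In our setting the estimator is unchanged and no weights are estimated. Each new statistic is also a new parameter, and our bounds cover those parameters too.

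**Nonparametric estimation.** Kernel, series and penalized score matching are analyzed in [SFG+17, Jan15, BPT26, FFLW26]. Miyatake [Miy26] attains the minimax KL rate on the torus using Fourier score matching along the heat flow, followed by a reverse diffusion. For $s>1+d/2$, Theorem 4 attains this rate in probability with the original loss, and also matches the leading constant of the MLE. Miyatake also proves exponential variance growth for polynomial models on the line. Those models are misspecified, unlike the ones in Theorem 5. Our treatment of the MLE follows the approach of Barron and Sheu [BS91].

**Borrowed techniques.** The lower bound in Theorem 3 is Temple's argument for eigenvalue bounds [Tem28]. The identity for a difference of projections in Lemma 2 is standard in mathematical physics, as are the Agmon-type weights in Theorem 2. The bias estimate in Appendix A is Aubin–Nitsche duality [Cia78]. Lemma 3 adapts an argument of Freud [Fre76]. That estimating extra parameters can reduce variance is known for other estimating equations [HE04].

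## 7 Conclusion

The asymptotic cost of a sparse cut is not monotone in the model. It is large when the model captures the slow eigenfunction only roughly, and it disappears in suitably richer families. Two questions remain open. One is the sharp sample size at which efficiency begins. The other is whether structured high-dimensional models have efficient enlargements of polynomial size, since ours use about $N^d$ statistics.

## Appendix A. Proof of Theorem 4

Let $V=\mathcal T_N$, and subtract a constant from $u$ so that $\mathbb Eu=0$. Comparison with Lebesgue measure gives $C_P\le K$ and, for $g\in V$,
$$\|g\|_\infty^2\le2Km\|g\|^2,\qquad\|\nabla g\|^2\le KN^2\|g\|^2.\tag{6}$$
If $q\propto pe^h$, Taylor's formula gives $\mathrm{KL}(p,q)=\int_0^1(1-t)\operatorname{Var}_{q_t}(h)\,dt$, where $q_t\propto pe^{th}$. Therefore
$$\tfrac12e^{-2\|h\|_\infty}\operatorname{Var}h\le\mathrm{KL}(p,q)\le\tfrac12e^{2\|h\|_\infty}\operatorname{Var}h.\tag{7}$$

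### A.1 Bias and linearization

Let $u_\star\in V^\circ$ be the population score matching fit. It is characterized by $\mathbb E[\nabla(u-u_\star)\cdot\nabla f]=0$ for all $f\in V$. Equivalently, $\langle u-u_\star,g+\Theta g\rangle=0$ for all $g\in V^\circ$. Since $\Theta g\perp V$, this says that $\langle u_\star-\Pi u,g\rangle=\langle u-\Pi u,\Theta g\rangle$. With $b=\|u-\Pi u\|$, we get
$$\|u_\star-\Pi u\|\le\sqrt{\rho-1}\;b.\tag{8}$$

Write the empirical fit as $\hat v=u_\star+\xi$ with $\xi\in V^\circ$. The normal equations $\hat{\mathbb E}[\nabla\hat v\cdot\nabla f+\Delta f]=0$ become
$$\hat{\mathbb E}[\nabla\xi\cdot\nabla f]=\hat{\mathbb E}[Hf+\nabla(u-u_\star)\cdot\nabla f],\qquad f\in V^\circ.$$
Let $\ell\in V^\circ$ solve these equations with $\hat{\mathbb E}$ replaced by $\mathbb E$ on the left. For $g=\Pi Hf$,
$$\langle\ell,g\rangle=\hat{\mathbb E}g+\hat{\mathbb E}[\Theta g+\nabla(u-u_\star)\cdot\nabla f].\tag{9}$$
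The last integrand has mean zero. Since $\|\nabla f\|^2=\langle f,g\rangle\le K\|g\|^2$, its norm is at most $\zeta\|g\|$, where
$$\zeta=\sqrt{\rho-1}+\sqrt K\,\|\nabla(u-u_\star)\|_\infty.$$

Let $\hat G$ be the empirical Gram matrix of the vector fields $\nabla f_j/\sqrt{\mu_j}$, and put $\eta=\|\hat G-I\|_{OP}$. One observation contributes a positive semidefinite matrix with trace $\sum_j|\nabla f_j(x)|^2/\mu_j$. This trace has mean $m$. Applying (6) to each partial derivative shows that it is at most $2dKm$. Hence
$$\mathbb E\eta^2\le\mathbb E\|\hat G-I\|_F^2\le2dKm^2/n.\tag{10}$$
When $\eta\le1/2$, the empirical fit is unique and $\|\nabla(\xi-\ell)\|\le2\eta\|\nabla\ell\|$. The Poincaré inequality and (6) then give
$$\|\xi-\ell\|\le2\eta KN\|\ell\|.\tag{11}$$

### A.2 Proof of (a)

Here $u_\star=u$. Summing (9) over $g=f_j$ gives $\mathbb E\|\ell\|^2\le\rho m/n$. By (10) and Markov's inequality, with probability at least $1-\delta$ we have both
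$$2\eta KN\le1\qquad\text{and}\qquad\|\ell\|^2\le\frac{2\rho m}{\delta n}.$$
On this event, (11) gives $\|\xi\|^2\le8\rho m/(\delta n)$, and (6) gives $\|\xi\|_\infty\le1$. Now apply (7) and use $4e^2<30$. ∎

### A.3 Proof of (b)

All estimates in this subsection are uniform on bounded subsets of $W^{s,2}$. Such sets are precompact in $C^1$, so $K$ is bounded and Theorem 1 gives $\rho\to1$ uniformly.

*Approximation.* Fourier truncation gives $\|u-S_Nu\|=O(N^{-s})$ and $\|u-S_Nu\|_{C^1}=O(N^{1+d/2-s})$. In particular $b=O(N^{-s})$. By (8), both $\Pi u$ and $u_\star$ are within $O(N^{-s})$ of $S_Nu$ in $L^2(p)$. So (6) gives
$$\|u-\Pi u\|_{C^1}+\|u-u_\star\|_{C^1}=O(N^{1+d/2-s})\to0.$$
It follows that $\zeta\to0$.

*The main stochastic term.* Put $z=\sum_j(\hat{\mathbb E}f_j)f_j$ and $\kappa(x,y)=\sum_jf_j(x)f_j(y)$. Then $\|z\|^2=n^{-2}\sum_{i,i'}\kappa(X_i,X_{i'})$ has mean $m/n$. The kernel is centered in each variable, $\mathbb E\kappa(X_1,X_2)^2=m$, and $\kappa(x,x)\le2Km$. So the variance of $\|z\|^2$ is at most $2m/n^2+2Km^2/n^3$, and
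$$\|z\|^2=(1+o_P(1))\,m/n.$$
By (9), $\mathbb E\|\ell-z\|^2\le\zeta^2m/n$. By (10), $\eta N=O_P(N^{d+1}/\sqrt n)=o_P(1)$. Put $r^2=b^2+m/n$. Then (8) and (11) give
$$\|\hat v-\Pi u-z\|=o_P(r).\tag{12}$$

*Passing to KL.* We have $\sqrt m\,r\to0$. So (6) shows that $\|v-u\|_\infty\to0$ uniformly on the ball $\{v\in V^\circ:\|v-\Pi u\|\le3r\}$. By (7), uniformly on this ball,
$$\mathrm{KL}(p,p_v)=\tfrac12b^2+\tfrac12\|v-\Pi u\|^2+o(r^2).\tag{13}$$
Together with (12), this gives $\mathrm{KL}(p,\hat p_{SM})=\frac12r^2(1+o_P(1))$.

*The MLE.* The MLE maximizes the concave function $\langle z,v\rangle-\mathrm{KL}(p,p_v)$ over $V^\circ$. By (13), on the ball this function equals
$$\text{constant}-\tfrac12\|v-\Pi u-z\|^2+o(r^2).$$
With probability tending to one, $\|z\|\le2r$. Concavity then places the global maximizer within $o(r)$ of $\Pi u+z$. So the MLE also satisfies (12), and it has the same KL expansion.

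The same argument with $z=0$ gives $\inf_q\mathrm{KL}(p,q)=\frac12b^2+o(r^2)$. This proves the stated expansion.

Finally, the two fitted potentials differ by $o_P(r)$ in $L^2(p)$, and both converge uniformly to $u$ in probability. Applying (7) with $\hat p_{MLE}$ in place of $p$ gives $\mathrm{KL}(\hat p_{MLE},\hat p_{SM})=o_P(r^2)$. ∎

### A.4 Proof of (c)

Let $h=\hat v-u$. By (8), (10), (11) and the additional assumptions,
$$\|h-\ell\|=O(N^{-s})+O_P(Nm^{3/2}/n)=o_P(n^{-1/2}).$$
Also $\|h\|_\infty=o_P(1)$ and $\|h\|^2=O_P(m/n)=o_P(n^{-1/2})$. Put $g=\Pi(1_S-p(S))$. Expanding the exponential gives
$$\hat p_{SM}(S)=\frac{\mathbb E[1_Se^h]}{\mathbb E[e^h]}=p(S)+\langle\ell,g\rangle+o_P(n^{-1/2}).$$
By (9) and $\zeta\to0$, we have $\langle\ell,g\rangle=\hat{\mathbb E}g+o_P(n^{-1/2})$. The function $g$ has mean zero and converges to $1_S-p(S)$ in $L^2(p)$. Hence $\hat{\mathbb E}g=\hat{\mathbb E}1_S-p(S)+o_P(n^{-1/2})$. ∎

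## Appendix B. Proof of Theorem 5

Let $P_j$ be the orthonormal polynomials of $p_B$. They satisfy $xP_j=\sqrt{r_{j+1}}P_{j+1}+\sqrt{r_j}P_{j-1}$, with $r_0=0$ and $r_j>0$ for $j\ge1$.

We use three facts from [BI99], with their parameters $(N,t,g)$ equal to $(4B,-1,1)$. The first two are their equations (1.6) and (1.7), which follow from integration by parts:
$$P_j'=\frac j{\sqrt{r_j}}P_{j-1}+4B\sqrt{r_jr_{j-1}r_{j-2}}\,P_{j-3},\tag{14}$$
$$r_j(r_{j-1}+r_j+r_{j+1}-1)=\frac j{4B}.\tag{15}$$
The last term of (14) is absent for $j\le2$. The third fact is a consequence of their Theorem 1.1. If $B\to\infty$ and $j/B\to s\in(0,1)$, then
$$r_j-\tfrac12\big(1-(-1)^j\sqrt{1-s}\big)\to0.\tag{16}$$

### B.1 An exact recursion

We have $H=D^*D$, where $D$ is differentiation and $D^*$ is its adjoint in $L^2(p_B)$. The operator $D$ maps $V^\circ$ onto $\operatorname{span}(P_0,\dots,P_{N-1})$. Reading off $D^*P_{j-1}$ from (14), we find that $HV$ is spanned by
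$$P_j+\sqrt{q_j}\,P_{j+2}\quad(1\le j\le N),\qquad q_j=\Big(\frac{4B}j\Big)^2r_j^2r_{j+1}r_{j+2}.$$
Take a combination of these functions with coefficients $c_j$. Put $t_j=\sqrt{q_j}\,c_j$ and $t_0=t_{-1}=0$. Its projection onto $V$ is $g=\sum_{j\le N}g_jP_j$, where $g_j=c_j+t_{j-2}$. Thus
$$\Theta g=t_NP_{N+2}+t_{N-1}P_{N+1},\qquad t_j=\sqrt{q_j}\,(g_j-t_{j-2}).$$

As a linear functional of $g$, the quantity $t_j$ depends only on $g_j,g_{j-2},\dots$. Hence $t_N$ and $t_{N-1}$ are orthogonal functionals, and $I_j=1+\|t_j\|^2$ satisfies
$$I_j=1+q_jI_{j-2},\qquad I_0=I_{-1}=1.\tag{17}$$
The eigenvalues of $I+\Theta^*\Theta$ are therefore $I_N>1$, $I_{N-1}>1$, and 1 with multiplicity $N-2$. This proves (a), and shows that $\rho_{B,N}=\max\{I_N,I_{N-1}\}$.

### B.2 The recurrence coefficients at high degree

**Lemma 3.** *Let $t\ge0$ and $c>t^2/4$. Every bounded nonnegative sequence $(y_i)_{i\in\mathbb Z}$ satisfying $y_i(y_{i-1}+y_i+y_{i+1}-t)=c$ is constant.*

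*Proof.* Let $y_-$ and $y_+$ be the infimum and supremum of the sequence. Passing to indices along which $y_i$ tends to each of them gives
$$y_+(2y_-+y_+-t)\le c\le y_-(2y_++y_--t).$$
Hence $(y_+-y_-)(y_++y_--t)\le0$. If $y_+>y_-$, then $y_++y_-\le t$. The right-hand inequality then gives $c\le y_-y_+\le t^2/4$, a contradiction. ∎

Equation (15) implies $r_j(r_j-1)\le j/(4B)$, so
$$r_j\le1+\sqrt{j/(4B)}.\tag{18}$$

Suppose $B\to\infty$ and $j/B\to s>1$. By (15) and (18), every pointwise subsequential limit of $(r_{j+i})_i$ satisfies Lemma 3 with $t=1$ and $c=s/4$. Solving $y(3y-1)=s/4$ gives
$$r_j\to\tfrac16\big(1+\sqrt{1+3s}\big).\tag{19}$$

Now fix $B$ and let $j\to\infty$. The same argument applies to $(r_{j+i}\sqrt{4B/j})_i$, with $t=0$ and $c=1$. It gives $r_j\sqrt{4B/j}\to1/\sqrt3$, and so $q_j\to1/9$. The recursion (17) is then eventually a contraction, and $I_j\to(1-1/9)^{-1}=9/8$. This proves (c).

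### B.3 The exponential rate

Let $B\to\infty$ and $j/B\to s\notin\{0,1\}$, with the parity of $j$ fixed. By (16) and (19), $\frac12\log q_j$ converges to
$$\varphi(s)=\begin{cases}(-1)^{j+1}\operatorname{artanh}\sqrt{1-s},&s<1,\\[2pt]-\log\dfrac{3(w-1)}{w+1},\quad w=\sqrt{1+3s},&s>1.\end{cases}$$
For $1\le j\le(\tau+1)B$, equations (15) and (18) give $c_\tau j/B\le r_j\le C_\tau$. Hence $|\log q_j|\le C'_\tau(1+|\log(j/B)|)$ for $j\le N$ and large $B$.

By dominated convergence, $B^{-1}\sum\log q_j$, summed over indices of one parity in $(sB,N]$, tends to $\int_s^\tau\varphi$. The convergence is uniform in $s\in[0,\tau]$.

Unrolling (17) gives
$$I_N=1+q_N+q_Nq_{N-2}+\cdots,$$
a sum of at most $N+1$ positive terms. Therefore, along either parity of $N$,
$$\frac1B\log I_N\to\max_{0\le s\le\tau}\int_s^\tau\varphi.$$

For even indices $\varphi\le0$, so the limit is 0. For odd indices, differentiating $\psi$ shows that $\varphi=\psi'$. This is positive on $(0,1)$ and negative on $(1,\infty)$. The maximum is thus attained at $s=0$ or $s=\tau$, and it equals $\max\{\psi(\tau),0\}$. One of $N$ and $N-1$ is odd and the other is even, which proves (b). ∎
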